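\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Dy}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cwip}{\rightsquigarrow}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{Online Learning and Control under Bounded Measurable Uncertainty -- From Increasing Permanence to Minimax Tracking Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much has to be assumed about an unknown nonlinearity before a learning-based controller can cancel it. We consider discrete-time autoregressive plants with an observed $D$-dimensional state, a known invertible input gain and an unknown additive term $f$. In the noise-free case, we give one randomised controller whose time-averaged tracking error vanishes almost surely for every bounded Borel function $f$ and every bounded reference. The error therefore converges with increasing permanence, in the sense of Calliess. It converges classically if $f$ is continuous, but no controller can ensure this once $f$ has one jump at an unknown location. We then determine the minimax average tracking error over $T$ steps for bounded functions of smoothness $0<s<1$ in $L^p$. It is of order $T^{-\gamma}$ with $\gamma=s/(D\max\{1,1+D/p-s\})$, up to a logarithmic factor when $s=D/p$. The same controller attains this rate without knowing $s$ or $p$. For $s<D/p$, these classes admit neither a no-regret learner nor a successful deterministic controller. Convergence on average extends to the error in excess of bounded, centred i.i.d.\ process noise when a bound on $f$ is known.
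\end{abstract}

\section{Introduction}
A controller that learns is needed most where the physics is least understood. Friction, contact and switching are typical examples, and they tend to make the dynamics discontinuous in places that are not known beforehand. Guarantees for learning-based control, on the other hand, usually start by placing the unknown function in a parametric or smooth model class. It is natural to ask which guarantees survive without such a premise.

Calliess \cite{Calliess2019} showed that a no-regret regression algorithm inside a feedback-linearising controller makes the tracking error converge with \emph{increasing permanence (i.p.)}: the error stays small over ever longer stretches of time, although bursts may recur. That result assumes bounded model errors and that the unknown function belongs to the learner's model class. Nonparametric extensions, representational error, noise and convergence rates were left open, as was the concern that i.p.\ convergence might be needlessly weak.

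Enlarging the model class cannot settle these matters, because discontinuous functions are generally not learnable against arbitrary inputs. A controller, however, has an option that a forecaster lacks. It can perturb its own future inputs, at a cost in tracking accuracy. We show that it suffices to add a random dither whose amplitude is the running mean of the past prediction errors. For plants with an observed $D$-dimensional state, a known invertible input gain and a bounded additive uncertainty $f$, we obtain the following results. The first three concern the noise-free case.
\begin{enumerate}
\item One jump of $f$ at an unknown location rules out classical convergence for every controller (Thm.~\ref{thm:relay}). So a generalised notion of convergence is necessary.
\item A single controller without tuning parameters achieves i.p.\ convergence almost surely for \emph{every} bounded Borel $f$, and classical convergence for every bounded continuous $f$ (Thm.~\ref{thm:universal}).
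\item The same controller is minimax optimal on bounded balls of smoothness $0<s<1$ in $L^p$, up to constants if $s\neq D/p$ and up to a logarithmic factor otherwise (Thm.~\ref{thm:rates}). For $s<D/p$, where no-regret learning is impossible, the optimal average error is still polynomially small, of order $T^{-s/(D(1+D/p-s))}$.
\item Any no-regret regression algorithm with bounded predictions can be used instead, provided $f$ lies in the local $L^2$ closure of its model class. The error in excess of bounded, centred i.i.d.\ process noise of unknown law then vanishes on average (Thm.~\ref{thm:noise}).
\end{enumerate}

Sec.~\ref{sec:ip} states the problem and explains why bursts cannot be avoided. Sec.~\ref{sec:regr} reviews related work and describes the learning rule, and Sec.~\ref{sec:control} contains the control guarantees. The longer derivations are collected in Sec.~\ref{sec:supp}.

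\section{Tracking with Increasing Permanence}\label{sec:ip}
Throughout, $|\cdot|$ is the maximum norm on vectors and $\|\cdot\|_p$ is the norm of $L^p(\R^D)$.

\begin{definition}[Convergence with increasing permanence \cite{Calliess2019}]
We write $e_t\cwip0$ if, for all $\epsilon>0$ and $H,N\in\mathbb N$, there is a $t\ge N$ such that $|e_{t+1}|,\dots,|e_{t+H}|\le\epsilon$.
\end{definition}

\begin{lemma}[{\cite[Lem.~1]{Calliess2019}}]\label{lem:cesaro}
If $\frac1T\sum_{t=1}^T|e_t|\to0$, then $e_t\cwip0$.
\end{lemma}

We study plants of order $n$ with outputs $y_t\in\R^d$,
\begin{equation}\label{eq:plant}
y_{t+1}=f(x_t)+a(x_t)+b(x_t)u_t,\qquad x_t=(y_t,\dots,y_{t-n+1})\in\R^D,\quad D=nd,\quad t\ge1.
\end{equation}
The Borel maps $a$ and $b$ are known, and the matrix $b(x)$ is invertible for every $x$. The Borel function $f:\R^D\to\R^d$ is unknown. The \emph{tracking error} relative to a reference $(\xi_t)$ is $e_t=y_t-\xi_t$.

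A \emph{controller} is a measurable rule that computes $u_t$ from $x_1,\dots,x_t$, the reference up to time $t+1$ and a random seed. The function $f$ is fixed before the seed is drawn. Our negative results remain true if the controller knows the whole reference in advance. In our positive results, $\xi_{t+1}$ may be a Borel function of $x_1,\dots,x_t$, and a \emph{bounded} reference is one that obeys a deterministic bound in closed loop.

\subsection{Discontinuous dynamics and recurring bursts}
The simplest discontinuous plant already separates i.p.\ convergence from classical convergence.

\begin{theorem}\label{thm:relay}
Let $d=n=1$, $\xi_t=\sin t$ and $f(x)=\ind\{x\ge\theta\}$. Fix any controller and initial state. For Lebesgue-almost every $\theta\in(0,1)$, almost surely,
\[
e_t\cwip0\quad\Longrightarrow\quad |e_t|\ge\tfrac12\ \text{ for infinitely many }t.
\]
In particular, $e_t\to0$ has probability zero.
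\end{theorem}

Accurate tracking forces the state ever closer to the jump, and the jump cannot be located without repeatedly being surprised by it.

\section{Online Regression with Dithered Inputs}\label{sec:regr}
\subsection{Background: nonparametric control and smoothed online learning}
Xie and Guo \cite{XieGuo} used nearest-neighbour predictions to determine how much uncertainty feedback can stabilise in scalar plants. Liu \cite{Liu2026} treats vector-valued plants. Their generalised Lipschitz condition tolerates jumps, but then yields bounded errors rather than vanishing ones. Convergent tracking is known under H\"older continuity \cite{LACKI} and in reproducing kernel Hilbert spaces \cite{Boffi}. Vanishing excitation is a classical device \cite{ChenGuo}, which has been combined with kernel estimates of continuous nonlinearities \cite{Portier}. Juditsky and Nazin \cite{Juditsky} study minimax nonparametric control for H\"older classes under stochastic noise.

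For arbitrary input sequences, regret bounds for functions of smoothness $s$ in $L^p$ require $s>D/p$ \cite{Vovk,RS}. Classical convergence of realisable losses is attainable on classes that are totally bounded in a uniform metric \cite{DoronArad}. Obstacles to making only finitely many prediction errors are studied in \cite{Wu}. That random sampling helps below the threshold $s=D/p$ is known in approximation theory \cite{Heinrich}.

Smoothed online learning assumes that the inputs have bounded conditional densities \cite{RST,HRS,BDGR}. Block, Simchowitz and Tedrake \cite{BST} apply this idea to prediction in piecewise affine systems. Under related conditions on the inputs, every measurable target can be learned \cite{Hanneke,Blanchard,Dasgupta}. These works are the closest to ours, but they take the randomness of the inputs as given. In a tracking problem it has to be paid for and has to vanish, and this trade-off determines the exponent in Thm.~\ref{thm:rates}.

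Our predictor stores its data in digital search trees \cite{Coffman}. These limit how often any one observation is reused, an idea that we take from Blanchard's capped nearest-neighbour rule \cite{Blanchard}.

\subsection{A learning rule with self-tuned dither}\label{sec:rule}
Let $\eta_1,\eta_2,\dots$ be uniform on $[-\frac12,\frac12]^d$ and let $\omega$ be uniform on $[0,1)^D$, all independent. Given a prediction $\hat f_t$ of $f(x_t)$ and an amplitude $\sigma_t\in(0,1]$, we apply
\begin{equation}\label{eq:law}
u_t=b(x_t)^{-1}\bigl(\xi_{t+1}-a(x_t)-\hat f_t+\sigma_t\eta_t\bigr),\qquad\text{so that}\qquad e_{t+1}=f(x_t)-\hat f_t+\sigma_t\eta_t .
\end{equation}
The value $f(x_t)$ can be computed once $y_{t+1}$ has been observed.

\paragraph{Dither.} Put $\ell_t=|f(x_t)-\hat f_t|$, $L_T=\sum_{t=1}^T\ell_t$ and
\begin{equation}\label{eq:sigma}
\sigma_t=\min\Bigl\{1,\frac{1+L_{t-1}}t\Bigr\}.
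\end{equation}
For $t>n$, let $k_t$ be the least integer $k\ge0$ such that $\sigma_{t-n},\dots,\sigma_{t-1}\ge2^{-k}$.

\paragraph{Prediction.} The \emph{cells of level} $j\ge0$ are the cubes $\omega+2^{-j}(z+[0,1)^D)$ with $z\in\mathbb Z^D$. They form a partition $\Dy_j$. For each $k\ge0$ we keep a separate \emph{forest}, which consists of all cells of level at least $i_k=\lceil\log_2(k+1)\rceil$. Initially all cells are vacant.

Round $t>n$ \emph{occupies} the largest vacant cell of forest $k_t$ that contains $x_t$. Let $\lev(t)$ be the level of this cell.
\begin{itemize}
\item If $\lev(t)>i_{k_t}$, let $\pi(t)$ be the round that occupied the parent cell in the same forest.
\item Otherwise we call $t$ a \emph{root round}. In this case, and for $2\le t\le n$, let $\pi(t)$ be the first index $r<t$ that minimises $|x_t-x_r|$.
\end{itemize}
We predict $\hat f_1=0$ and $\hat f_t=f(x_{\pi(t)})$.

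\subsection{Bounds on the prediction loss}
Let $\G_t$ be generated by $\omega,\eta_1,\dots,\eta_{t-1}$. Then $x_t$, $\hat f_t$, $\sigma_t$, $\xi_{t+1}$ and $k_{t+1}$ are $\G_t$-measurable. If $f$ and the reference are bounded, then by \eqref{eq:law} all states lie in a deterministic compact cube $\X$.

\begin{lemma}\label{lem:density}
Let $g\ge0$ be a Borel function, which may depend on $\omega$. For $t>n$ and $k\ge0$,
\begin{equation}\label{eq:density}
\E\bigl[g(x_t)\ind\{k_t\le k\}\mid\G_{t-n}\bigr]\le2^{kD}\int_\X g .
\end{equation}
If $g$ is bounded on $\X$, then $\limsup_T\frac1T\sum_{n<t\le T}g(x_t)\ind\{k_t\le k\}\le2^{kD}\int_\X g$ almost surely.
\end{lemma}
\begin{proof}
We may take $g=0$ outside $\X$. The indicator equals $\prod_{r=t-n}^{t-1}\ind\{\sigma_r\ge2^{-k}\}$. Given $\G_r$, the output $y_{r+1}$ has density at most $\sigma_r^{-d}$. Integrating out $y_t,\dots,y_{t-n+1}$ in this order gives \eqref{eq:density}. Along each residue class modulo $n$, the summands minus their conditional expectations are bounded martingale differences. Their strong law gives the second claim.
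\end{proof}

For a horizon $T$ and a function $g:\R^D\to\R^d$, define
\[
\T_k=\{n<t\le T:k_t=k\},\qquad V_k(g)=\sum_{t\in\T_k\text{ not a root round}}|g(x_t)-g(x_{\pi(t)})| .
\]
Note that $V_k$ is subadditive in $g$.

\begin{lemma}\label{lem:forest}
Let $f$ and the reference be bounded. The following statements hold on every sample path.
\begin{enumerate}
\item[(a)] $V_k(g)\le(1+2^D)\sum_{t\in\T_k}|g(x_t)|$. If $g$ is constant on each cell of level $j$, the sum may be restricted to rounds with $\lev(t)\le j$.
\item[(b)] $|x_t-x_{\pi(t)}|\to0$.
\item[(c)] There is a constant $C$, depending only on $d$, $n$, $\X$ and $\sup|f|$, such that for all integers $K\ge0$,
\begin{equation}\label{eq:master}
L_T\le2^{-K}T+C(K+1)^{D+1}+\sum_{k=0}^KV_k(f).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A cell has $2^D$ children, so each round serves as $\pi(t)$ for at most $2^D$ non-root rounds $t$. Now apply the triangle inequality. If a non-root round has $\lev(t)>j$, then $x_t$ and $x_{\pi(t)}$ share a cell of level $j$, so its term vanishes.

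(b) In a bounded sequence, the distance of a point to its nearest predecessor tends to zero. This covers the root rounds. The other rounds satisfy $|x_t-x_{\pi(t)}|\le2^{1-\lev(t)}$. Only finitely many forests contain cells of level at most $j$, and only finitely many such cells meet $\X$. Hence $\lev(t)\to\infty$.

(c) Let $t\le T$ be the last round with $k_t>K$, if there is one. Then $\sigma_r<2^{-K}$ for some $r\in[t-n,t-1]$. By \eqref{eq:sigma}, $L_{r-1}\le2^{-K}T$, and so $L_t\le2^{-K}T+2(n+1)\sup|f|$. This bounds the total loss of all rounds with $k_t>K$. Forest $k$ has at most $C2^{i_kD}\le C'(k+1)^D$ root rounds. Each of these, and each of the first $n$ rounds, costs at most $2\sup|f|$. The remaining rounds contribute $\sum_{k\le K}V_k(f)$.
\end{proof}

\section{Learning-Based Adaptive Control under Measurable Uncertainty}\label{sec:control}
We can now dispense with the model class.

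\begin{theorem}\label{thm:universal}
Apply the controller of Sec.~\ref{sec:rule} to the plant \eqref{eq:plant}. For every bounded Borel function $f$, bounded reference and initial state, almost surely
\[
\frac1T\sum_{t=1}^T|e_t|\to0,\qquad\text{and hence}\qquad e_t\cwip0 .
\]
If $f$ is also continuous, then $e_t\to0$ on every sample path.
\end{theorem}
\begin{proof}
Fix $K$ and $\delta>0$, and choose a continuous $g$ with $\int_\X|f-g|\le\delta$. By Lem.~\ref{lem:forest}(b) and uniform continuity on $\X$, we have $\sum_{k\le K}V_k(g)=o(T)$. We bound $\sum_{k\le K}V_k(f-g)$ by Lem.~\ref{lem:forest}(a) and Lem.~\ref{lem:density}. Then \eqref{eq:master} gives, almost surely,
\[
\limsup_{T\to\infty}L_T/T\le2^{-K}+(1+2^D)2^{KD}\delta .
\]
Letting $\delta\to0$ along a sequence and then $K\to\infty$ yields $L_T/T\to0$. Thus $\sigma_t\to0$, and \eqref{eq:law} and Lem.~\ref{lem:cesaro} prove the first claim. If $f$ is continuous, Lem.~\ref{lem:forest}(b) gives $\ell_t\to0$, whence $\sigma_t\to0$ and $e_t\to0$.
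\end{proof}

\begin{remark}[Reference models]
The law \eqref{eq:law} is deadbeat. To follow a bounded trajectory $\xi^*$ with other error dynamics, set $\xi_{t+1}=\xi^*_{t+1}+\sum_{i=0}^{n-1}M_i(y_{t-i}-\xi^*_{t-i})$, where the companion matrix of the $M_i$ is Schur stable. Then $y_t-\xi^*_t$ is the output of a stable linear filter driven by the bounded sequence $e_t$, as in \cite[Sec.~4]{Calliess2019}. So $\xi$ is bounded, and the conclusions of Thm.~\ref{thm:universal} pass to $y_t-\xi^*_t$.
\end{remark}

\subsection{Minimax tracking rates}
For $0<s<1$ and $1\le p\le\infty$, let $\F^s_p$ consist of the Borel functions $f:\R^D\to\R^d$ with
\[
\sup|f|\le1\qquad\text{and}\qquad\|f(\cdot+v)-f\|_p\le|v|^s\quad\text{for all }v\in\R^D .
\]
This is the smoothness condition of the Besov space $B^s_{p,\infty}$. Define
\begin{equation}\label{eq:gamma}
\beta=\frac Dp-s,\qquad\gamma=\frac{s}{D\,(1+\max\{\beta,0\})}.
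\end{equation}
If $\beta>0$, the class contains sums of infinitely many narrow spikes of height one (see Sec.~\ref{sec:det}). Giving the spikes independent random signs and presenting their centres in turn forces linear expected loss on every forecaster. Thus $\F^s_p$ then has no no-regret learner.

\begin{theorem}\label{thm:rates}
Let $0<s<1$, $1\le p\le\infty$ and $T\ge2$. Consider the plant \eqref{eq:plant} with $|x_1|\le1$ and references with $|\xi_t|\le1$. There are constants $c,C>0$, depending only on $d,n,s,p$, with the following properties.
\begin{enumerate}
\item[(a)] If $\beta\ne0$, then for every $f\in\F^s_p$, reference and initial state, the controller of Sec.~\ref{sec:rule} satisfies
\[
\E\,\frac1T\sum_{t=1}^T|e_{t+1}|\le C\,T^{-\gamma}.
\]
If $\beta=0$, this holds with an additional factor $(\log T)^3$.
\item[(b)] For every controller, even one that depends on $s$, $p$ and $T$, there are a continuous $f\in\F^s_p$, a reference and an initial state such that
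\[
\E\,\frac1T\sum_{t=1}^T|e_{t+1}|\ge c\,T^{-\gamma}.
\]
If $\beta>0$, the reference can be taken to be zero.
\item[(c)] If $\beta>0$, then for every deterministic controller, reference and initial state there is an $f\in\F^s_p$, continuous near each visited state, such that $|e_t|\ge\frac12$ for all $t\ge2$.
\end{enumerate}
\end{theorem}

For $\beta>0$, the exponent reflects a balance. A dither of size $\sigma$ adds an error of order $\sigma$ and permits an average prediction loss of order $\sigma^{-\beta}T^{-s/D}$.

Part (b) needs more than the usual lower bound for regression. Without noise, a controller may try to return to states at which it knows $f$ exactly and to move only among those. We show that roughness at all scales prevents this. The uncertainty about each new state amplifies the distance to the old ones faster than the controller can reduce it.

\subsection{General no-regret learners and process noise}\label{sec:noise}
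Now add a noise term $w_{t+1}$ to the right-hand side of \eqref{eq:plant}. We assume that the $w_t$ are i.i.d., bounded, centred and independent of the seed. Their law is unknown and need not have a density. Zero noise is allowed.

Write $|\cdot|_2$ for the Euclidean norm. Let $\hat\F$ be a class of locally bounded Borel functions. Let $\A$ be a deterministic, measurable online regression algorithm whose predictions $\hat v_i$ lie in a fixed bounded set. We say that $\A$ has \emph{no regret} against $\hat\F$ if, for every $g\in\hat\F$ and every bounded data sequence $(z_i,v_i)$,
\[
\sum_{i=1}^N|v_i-\hat v_i|_2^2\le\sum_{i=1}^N|v_i-g(z_i)|_2^2+o(N).
\]

We use \eqref{eq:law} with copies $\A_*,\A_0,\A_1,\dots$ of $\A$. The rounds $t=m^2$ with $m>n$ are called \emph{probes} and are served by $\A_*$. Any other round $t>n$ is served by $\A_{k_t}$, and $\hat f_t=0$ for $t\le n$. The serving copy receives $x_t$, returns $\hat f_t$ and is then given the label $f(x_t)+w_{t+1}$.

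Put $R_t=|f(x_t)+w_{t+1}-\hat f_t|_2^2$. Let $\hat\kappa_t$ be the mean of $R_r$ over the probes $r<t$, or zero if there are none. In the $n$ rounds before each probe we set $\sigma_t=1$. In all other rounds, $\sigma_t$ is the number $\frac1t\sum_{r<t}R_r-\hat\kappa_t$, clipped to $[1/t,1]$.

\begin{theorem}\label{thm:noise}
Let the noise and $\A$ be as above, and let $\A$ have no regret against $\hat\F$. Suppose that $f$ is bounded, Borel and lies in the $L^2$ closure of $\hat\F$ on every cube. Then, for every bounded reference and initial state, almost surely $\frac1T\sum_{t=2}^T|e_t-w_t|\to0$ and $e_t-w_t\cwip0$.
\end{theorem}

For instance, let $\hat\F$ consist of the Gaussian radial basis function networks with rational parameters, clipped to $[-B,B]^d$. Exponential weighting over this countable family has no regret \cite{CBL}, and the theorem then covers every Borel $f$ with $\sup|f|\le B$.

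\subsection{Example -- a pendulum with dry friction}
Consider the Euler discretisation, with step $\tau$, of a pendulum with angle $q$ and angular acceleration $f+a+bu$, as in \cite[Sec.~4.1]{Calliess2019}. The output $y_t=q_t+\tau\dot q_t=q_{t+1}$ is available at time $t$ and obeys
\[
y_{t+1}=2y_t-y_{t-1}+\tau^2(f+a+bu_t).
\]
This is \eqref{eq:plant} with $d=1$ and $n=D=2$. By Thm.~\ref{thm:universal}, the average tracking error vanishes for any bounded Borel torque $f(q,\dot q)$. This includes Coulomb friction whose coefficient changes abruptly at unknown angles.

Suppose further that $f$ is piecewise Lipschitz, with jumps along finitely many lines. After a smooth cut-off outside $\X$, which does not affect the closed loop, it satisfies $\|f(\cdot+v)-f\|_p\le C|v|^{1/p}$ for every finite $p>1$. The normalisations in Thm.~\ref{thm:rates}(a) only enter its constant. So the expected average error is $O(T^{-\gamma})$ for every $\gamma<1/4$. We do not claim that this rate is optimal for such a special subclass.

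\section{Conclusions}
For the plants considered here, boundedness and measurability of the uncertainty suffice for tracking with increasing permanence, whereas one unknown jump excludes classical convergence. No-regret learnability of the class of uncertainties turns out not to be necessary. Below the threshold $s=D/p$, where it fails, randomised feedback still attains a polynomial rate, and we have determined this rate up to constants for $0<s<1$.

Several restrictions remain. We have assumed exact state measurements, a known input gain and no input constraints. The rates concern noise-free plants, leave a logarithmic gap at $s=D/p$ and do not cover $s\ge1$. The last case may behave differently, since our lower bound relies on the amplification of small distances by the map $\rho\mapsto\rho^s$.

\section{Supplementary material}\label{sec:supp}
In the derivations of Thm.~\ref{thm:rates}, $C$ denotes constants that depend only on $d,n,s,p$ and may change from one occurrence to the next. We write $\psi(x)=\max\{0,1-|x|\}$ for $x\in\R^D$.

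\subsection{Derivation of Thm.~\ref{thm:relay}}
By Fubini's theorem, we may fix the seed and draw $\theta$ uniformly from $(0,1)$. Given $f(x_1),\dots,f(x_{t-1})$, the state $x_t$ and the input $u_t$ are determined, and $\theta$ is uniform on an interval $I_t$. Almost surely this interval has positive length $|I_t|$. Its interior contains none of $x_1,\dots,x_{t-1}$.

Let $q_t\le\frac12$ be the conditional probability of the less likely value of $f(x_t)$. The two possible values of $e_{t+1}$ differ by one. So $|e_{t+1}|\ge\frac12$ has conditional probability at least $q_t$.

We use L\'evy's form of the Borel--Cantelli lemma: almost surely, adapted events occur infinitely often if and only if the sum of their conditional probabilities diverges. On the event that $|e_t|\ge\frac12$ only finitely often, it gives $\sum_tq_t<\infty$. A second application shows that the more likely value eventually always occurs, so that $|I_{t+1}|=(1-q_t)|I_t|$ for all large $t$. Hence $I=\bigcap_tI_t$ has positive length, and no state ever lies in its interior.

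Rotation of the circle by one radian is minimal. Therefore $\sin t$ visits the middle third of $I$ with bounded gaps. At each such time $|e_t|\ge|I|/3$, which excludes $e_t\cwip0$. \qed

\subsection{Derivation of Thm.~\ref{thm:rates}(a)}
Fix a forest $k$ and a level $j\ge1$. For $Q\in\Dy_j$, let $Z(Q)$ count the rounds $t\in\T_k$ with $x_t\in Q$ and $\lev(t)\le j$. Clearly $Z(Q)\le j+1$. The random shift $\omega$ improves this bound on average. Below, conditioning on $\Dy_j$ means conditioning on $\omega$ modulo $2^{-j}$.

\begin{lemma}\label{lem:count}
$\E[Z(Q)\mid\Dy_{j-1}]\le2^D\bigl(8+(j+1)\min\{1,2^{k-j}\}\bigr)$.
\end{lemma}
\begin{proof}
Let $i_k\le i\le j$ and let $S$ be the cell of level $i$ that contains $Q$. Denote by $Q'$ and $S'$ their projections on the first coordinate. Let $\chi2^{-j}$ be the distance from $Q'$ to the nearer endpoint of $S'$. Every interval $I$ of length at least $2^{-k}$ satisfies
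\[
|I\cap Q'|\le\phi\,|I\cap S'|,\qquad\text{where }\phi=\min\{1,2^{k-j}\}+\frac1{1+\chi}.
\]
Indeed, the first term suffices if $I\subseteq S'$. Otherwise, if $I$ meets $Q'$, it also covers the gap between $Q'$ and an endpoint of $S'$, and the second term suffices.

Let $H_t$ be the event that $k_t=k$ and that, before round $t$, the cell $S$ is vacant in forest $k$ while all its ancestors in that forest are occupied. Then $H_t\in\G_{t-1}$, and round $t$ occupies $S$ in forest $k$ exactly on $H_t\cap\{x_t\in S\}$. Given $\G_{t-1}$, the first coordinate of $x_t$ is independent of the others and uniform on an interval of length $\sigma_{t-1}$. On $H_t$ this length is at least $2^{-k}$. Hence
\[
\Prob(H_t,\ x_t\in Q\mid\omega)\le\phi\,\Prob(H_t,\ x_t\in S\mid\omega).
\]
The events on the right are disjoint for different $t$. So, given $\omega$, the cell $S$ is occupied by a state in $Q$ with probability at most $\phi$.

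Given $\Dy_j$, the position of $Q'$ among the $2^{j-i}$ subintervals of $S'$ is uniform. Therefore
\[
\E\Bigl[\frac1{1+\chi}\Bigm|\Dy_j\Bigr]\le2^{1-(j-i)}\sum_{l=1}^{2^{j-i}}\frac1l\le2^{1-(j-i)}(j-i+1).
\]
Summing over $i$ gives $\E[Z(Q)\mid\Dy_j]\le8+(j+1)\min\{1,2^{k-j}\}$. Given $\Dy_j$, the partition $\Dy_{j-1}$ takes $2^D$ equally likely values, which accounts for the remaining factor.
\end{proof}

\paragraph{Decomposition by scale.} Let $P_jf$ be the function that equals the mean of $f$ on each cell of level $j$. For finite $p$, Jensen's inequality gives
\[
\|f-P_jf\|_p^p\le2^{jD}\int_{|v|\le2^{-j}}\|f(\cdot+v)-f\|_p^p\,dv\le2^D2^{-jsp}.
\]
Thus $\|f-P_jf\|_p\le C2^{-js}$ for every $\omega$, and the same holds for $p=\infty$. The difference $\Delta_j=P_jf-P_{j-1}f$ takes a constant value $\Delta_j(Q)$ on each $Q\in\Dy_j$, and
\begin{equation}\label{eq:coef}
\Bigl(\sum_{Q\in\Dy_j}|\Delta_j(Q)|^p\Bigr)^{1/p}=2^{jD/p}\|\Delta_j\|_p\le C2^{j\beta},
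\end{equation}
with a supremum on the left if $p=\infty$.

Write $f=P_0f+\sum_{j=1}^J\Delta_j+(f-P_Jf)$ and note that $V_k(P_0f)=0$. By \eqref{eq:density} and H\"older's inequality, $\E[|g(x_t)|\ind\{k_t\le k\}\mid\omega]\le2^{kD/p}\|g\|_p$ for $g=f-P_Jf$. So Lem.~\ref{lem:forest}(a) yields, for every $J\ge1$,
\begin{equation}\label{eq:scales}
\E V_k(f)\le CT2^{kD/p-Js}+C\sum_{j=1}^J\E\sum_{Q\in\Dy_j}Z(Q)|\Delta_j(Q)| .
\end{equation}
Put $K=\lfloor\gamma\log_2T\rfloor$. We bound $\E L_T$ by means of \eqref{eq:master}.

\paragraph{The case $\beta\ge0$.} Here $p$ is finite. For $k\le K$, choose $J=k+\lceil D^{-1}\log_2T\rceil$. Since $\gamma<1/D$, we have $J\ge2k$. For $j\le J$, the bound of Lem.~\ref{lem:count} is then at most $C(J-j+1)$. Indeed, $j\le3(J-j)$ if $j\le3J/4$, and $j-k\ge j/3$ otherwise.

We have $\sum_QZ(Q)\le T$, and $\Delta_j$ is determined by $\Dy_{j-1}$. So H\"older's inequality and \eqref{eq:coef} give
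\[
\E\sum_QZ(Q)|\Delta_j(Q)|\le T^{1-1/p}\Bigl(\E\sum_QZ(Q)|\Delta_j(Q)|^p\Bigr)^{1/p}\le CT^{1-1/p}(J-j+1)2^{j\beta}.
\]
If $\beta>0$, the sum over $j\le J$ is at most $CT^{1-1/p}2^{J\beta}\le C2^{k\beta}T^{1-s/D}$. The first term of \eqref{eq:scales} obeys the same bound. Summing over $k\le K$ and using $\gamma(1+\beta)=s/D$, we obtain
\[
\E L_T\le2^{-K}T+C(K+1)^{D+1}+C2^{K\beta}T^{1-s/D}\le CT^{1-\gamma}.
\]
If $\beta=0$, the sums over $j$ and $k$ give $\E L_T\le CT^{1-\gamma}(\log T)^3$ instead.

\paragraph{The case $\beta<0$.} Here $p>1$ and $\gamma=s/D$. Let $N=\#\T_k$, and let $N_i\le\min\{N,C2^{iD}\}$ count the rounds in $\T_k$ of level $i$. Their states lie in distinct cells of level $i$, and hence in distinct cells of each level $j\ge i$. By H\"older's inequality and \eqref{eq:coef},
\[
\sum_{j\ge1}\sum_{Q\in\Dy_j}Z(Q)|\Delta_j(Q)|\le C\sum_{i\ge0}\sum_{j\ge i}N_i^{1-1/p}2^{j\beta}\le C\sum_{i\ge0}\min\bigl\{2^{i(D-s)},N^{1-1/p}2^{i\beta}\bigr\}\le CN^{1-\gamma}.
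\]
The last step splits the sum at $2^{iD}=N$. Letting $J\to\infty$ in \eqref{eq:scales} and using Jensen's inequality, we get $\E V_k(f)\le C(\E N)^{1-\gamma}$.

If $t\in\T_k$, then $2^{-k}\le\sigma_{t-1}\le(1+L_T)/(t-1)$. Therefore $N\le2^k(1+L_T)$. Writing $1+\E L_T=\Lambda T^{1-\gamma}$, we find
\[
\sum_{k\le K}\E V_k(f)\le C\bigl(2^K\Lambda T^{1-\gamma}\bigr)^{1-\gamma}\le C(\Lambda T)^{1-\gamma}.
\]
Now \eqref{eq:master} reads $\Lambda\le C+C\Lambda^{1-\gamma}$. As $\Lambda$ is finite, it follows that $\Lambda\le C$.

\paragraph{The cost of the dither.} By \eqref{eq:law} and \eqref{eq:sigma}, $|e_{t+1}|\le\ell_t+(1+L_t)/t$. The bounds on $\E L_T$ hold at every horizon, and $\sum_{t\le T}t^{-\gamma}\le CT^{1-\gamma}$. This proves part (a). \qed

\subsection{Derivation of Thm.~\ref{thm:rates}(b)}
We draw $f$ and $x_1$ at random, bound the density of the resulting trajectory, and integrate that bound over the trajectories that track well.

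\paragraph{Step 1: scales and reference.} Put $\epsilon=1/\lfloor T^\gamma\rfloor$, so that $T^{-\gamma}\le\epsilon\le2T^{-\gamma}$. Write $\bar\xi_t=(\xi_t,\dots,\xi_{t-n+1})$.
\begin{itemize}
\item If $\beta>0$, take $\xi_t\equiv0$, $\Xi=\{0\}$ and $\mu=\epsilon^D$.
\item If $\beta\le0$, take $\Xi=[0,1]^D$ and $\mu=1$. Let $(\xi_t)_{t\in\mathbb Z}$ be a de Bruijn sequence of order $n$ over the alphabet $\{\epsilon,2\epsilon,\dots,1\}^d$ \cite{deBruijn}. It has period $\epsilon^{-D}\le T$, and every word of length $n$ occurs exactly once per period.
\end{itemize}
In both cases $\bar\xi_t\in\Xi$. Choose the integer $J$ such that $h=2^{-J}$ satisfies $h\le(\mu/T)^{1/D}<2h$. Then
\begin{equation}\label{eq:three}
h\le\epsilon,\qquad\epsilon\mu^{1/p}\le Ch^s,\qquad\sup_{x\in\R^D}\sum_{t=1}^T\exp(-|x-\bar\xi_t|/\epsilon)\le C(\epsilon/h)^D .
\end{equation}
The first two bounds follow from \eqref{eq:gamma}. For $\beta>0$, the sum is at most $T\le(\epsilon/h)^D$. For $\beta\le0$, each point of the lattice $\epsilon\mathbb Z^D$ occurs among $\bar\xi_1,\dots,\bar\xi_T$ at most $2T\epsilon^D\le2(\epsilon/h)^D$ times, and the sum of the weights over this lattice is at most $C$.

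\paragraph{Step 2: a random plant.} For $j\ge J$ and $z\in2^{-j}\mathbb Z^D$, let $U_{j,z}$ be independent and uniform on $[-1,1]^d$. Define $f=\sum_{j\ge J}f_j$ by
\[
f_j(x)=\sum_zA_{j,z}U_{j,z}\,\psi\bigl(2^j(x-z)\bigr),\qquad A_{j,z}=c_0\,\epsilon\,2^{-(j-J)s}\exp(-\dist(z,\Xi)/\epsilon).
\]
At most $2^D$ terms of $f_j$ are nonzero at any point, and $2^{-j}\le\epsilon$. Hence $|f_j(x)|$ and, almost everywhere, $2^{-j}|\nabla f_j(x)|$ are at most
\[
Cc_0\,\epsilon\,2^{-(j-J)s}\exp(-\dist(x,\Xi)/\epsilon).
\]
The exponential factor has $L^p$ norm at most $C\mu^{1/p}$. With \eqref{eq:three} and $0<s<1$, this gives
\[
\sup|f|\le Cc_0,\qquad\|f(\cdot+v)-f\|_p\le Cc_0\sum_{j\ge J}2^{-js}\min\{1,2^j|v|\}\le Cc_0|v|^s .
\]
Fix $c_0>0$ so small that every realisation lies in $\F^s_p$. The series converges uniformly, so $f$ is continuous. Independently of $f$, draw $x_1$ uniformly from $\bar\xi_1+[-\epsilon,0]^D\subseteq[-1,1]^D$. Fix the seed of the controller.

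\paragraph{Step 3: the density of the trajectory.} Define
\[
m_t=\min\bigl\{m\in\mathbb N_0:\ |x_t-x_r|\ge2^{1-m}h\ \text{ for all }1\le r<t\bigr\},
\]
which is finite if $x_t$ differs from all earlier states. In that case, \emph{select} the index $(j,z)$ with $j=J+m_t$ and $z$ a point of $2^{-j}\mathbb Z^D$ nearest to $x_t$, breaking ties by a fixed rule. The function $\psi(2^j(\cdot-z))$ is at least $\frac12$ at $x_t$ and vanishes at $x_1,\dots,x_{t-1}$.

The selected coefficient is still uniformly distributed given the past. To see this, fix an index $(j,z)$ and run the closed loop a second time with $U_{j,z}$ replaced by zero. The two runs agree up to and including the first state at which $\psi(2^j(\cdot-z))$ is nonzero. So the event that $(j,z)$ is selected at time $t$ is determined by $x_1$ and the other coefficients. On that event, so are $x_1,\dots,x_t$.

Given these quantities, $y_{t+1}$ is therefore uniform on a cube of side at least $A_{j,z}$. Moreover, $\dist(z,\Xi)\le|x_t-\bar\xi_t|+\epsilon$. Put $\zeta_t=e_t/\epsilon$. It follows that, given $x_1,\dots,x_t$, the vector $\zeta_{t+1}$ has density at most
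\begin{equation}\label{eq:fresh}
C\,2^{sdm_t}\exp(d|x_t-\bar\xi_t|/\epsilon).
\end{equation}
In particular, $x_{t+1}$ is almost surely a new state, so the argument applies at all times by induction.

For $0<\lambda\le1$, let $G$ be the set of all $\zeta=(\zeta_{2-n},\dots,\zeta_{T+1})\in\R^{d(T+n)}$ such that
\[
(\zeta_{2-n},\dots,\zeta_1)\in[-1,0]^D\qquad\text{and}\qquad\sum_{t=1}^T|\zeta_{t+1}|\le\lambda T .
\]
We regard $y_t$, $x_t$ and $m_t$ as functions of $\zeta$. On $G$, the sum of all $|\zeta_t|$ is at most $T+n$, so $\sum_{t=1}^T|x_t-\bar\xi_t|/\epsilon\le CT$. Multiplying the bounds \eqref{eq:fresh} gives
\begin{equation}\label{eq:PG}
\Prob(\zeta\in G)\le C^T\int_G\prod_{t=1}^T2^{sdm_t}\,d\zeta .
\end{equation}
Since $\exp(T-\sum_{t=1}^T|\zeta_{t+1}|/\lambda)\ge1$ on $G$, we also have
\begin{equation}\label{eq:vol}
\operatorname{vol}(G)\le\exp(T)\Bigl(\int_{\R^d}\exp(-|v|/\lambda)\,dv\Bigr)^T\le(C\lambda^d)^T .
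\end{equation}

\paragraph{Step 4: close returns occupy little volume.} Let $s'=(1+s)/2$. We claim that
\begin{equation}\label{eq:returns}
\int_G\prod_{t=1}^T2^{s'dm_t}\,d\zeta\le C^T .
\end{equation}
Let $\nu$ be the law under which the $\zeta_t$ are independent, with densities proportional to $\exp(-|\zeta_t|)$. Its density is at least $C^{-T}$ on $G$. It thus suffices to bound the $\nu$-expectation of the product by $C^T$.

Under $\nu$, condition on all outputs up to time $t-n$. For $m\ge1$, the event $m_t\ge m$ requires $|x_t-x_r|<\delta$ for some $1\le r<t$, where $\delta=2^{2-m}h\le2\epsilon$. We distinguish two kinds of $r$.
\begin{itemize}
\item If $r\le t-n$, then $x_r$ is fixed, while $x_t$ has density at most $C\epsilon^{-D}\exp(-|\cdot-\bar\xi_t|/\epsilon)$. The probability is at most $C(\delta/\epsilon)^D\exp(-|x_r-\bar\xi_t|/\epsilon)$.
\item If $t-n<r<t$, then each $y_{t-l}$ with $0\le l<n$ must lie within $\delta$ of the earlier output $y_{r-l}$. Integrating from the latest output to the earliest bounds the probability by $C(\delta/\epsilon)^D$.
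\end{itemize}
So the conditional probability of $m_t\ge m$ is at most $C2^{-mD}W_t$, where
\[
W_t=1+(h/\epsilon)^D\sum_{1\le r\le t-n}\exp(-|x_r-\bar\xi_t|/\epsilon)
\]
is determined by the outputs up to time $t-n$. Since $s'<1$, the conditional expectation of $2^{s'Dm_t}$ is at most $C_1W_t$ for a constant $C_1\ge1$. By successive conditioning, for each residue $i$ modulo $n$,
\[
\E_\nu\prod_{1\le t\le T,\ t\equiv i}\frac{2^{s'Dm_t}}{C_1W_t}\le1 .
\]
Exchanging the sums over $t$ and $r$ and using \eqref{eq:three}, we have $\sum_{t=1}^T(W_t-1)\le CT$ for every $\zeta$. Hence $\prod_tW_t\le C^T$, and so $\E_\nu\prod_{t\equiv i}2^{s'Dm_t}\le C^T$. As $D=nd$, the product in \eqref{eq:returns} is the geometric mean of these $n$ products. It is at most their arithmetic mean, which proves the claim.

\paragraph{Step 5: conclusion.} Put $\vartheta=s/s'<1$. By H\"older's inequality and \eqref{eq:PG}--\eqref{eq:returns},
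\[
\Prob(\zeta\in G)\le C^T\operatorname{vol}(G)^{1-\vartheta}\Bigl(\int_G\prod_{t=1}^T2^{s'dm_t}\,d\zeta\Bigr)^{\vartheta}\le\bigl(C\lambda^{d(1-\vartheta)}\bigr)^T .
\]
Choose $\lambda$, depending only on $d,n,s,p$, so that the right-hand side is at most $2^{-T}$. For every seed, the average error then exceeds $\lambda\epsilon\ge\lambda T^{-\gamma}$ with probability at least $\frac12$. Averaging over the seed shows that some fixed pair $(f,x_1)$ has expected average error at least $\frac\lambda2T^{-\gamma}$. \qed

\subsection{Derivation of Thm.~\ref{thm:rates}(c)}\label{sec:det}
A spike $g=\psi((\cdot-x)/\rho)$ satisfies
\[
\|g(\cdot+v)-g\|_p\le C\rho^{D/p}\min\{1,|v|/\rho\}\le C\rho^\beta|v|^s .
\]
We let the first component of $f$ be $\sum_t\alpha_t\psi((\cdot-x_t)/\rho_t)$ with $|\alpha_t|\le1$, and set the other components to zero. If the closed cubes of radius $\rho_t$ around the $x_t$ are disjoint and $C\rho_t^\beta\le2^{-t}$, then $f\in\F^s_p$ and $f$ is continuous near each $x_t$.

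We choose $\rho_t$ and $\alpha_t$ along the closed loop. Suppose that $x_t$ lies outside all earlier cubes. Since $\beta>0$, there is a positive $\rho_t\le2^{-t-2}$ that meets both requirements. The input $u_t$ is already determined. The values $\alpha_t\in[-1,1]$ for which $|e_{t+1}|\ge\frac12$ form a set of measure at least one. The projections of the first $t$ cubes on the first coordinate have total length less than $\frac12$. So one of these values places $x_{t+1}$ outside all of those cubes, and the construction continues. Later spikes do not change $f(x_t)$. \qed

\subsection{Derivation of Thm.~\ref{thm:noise}}
Enlarge $\G_t$ by the noise up to time $t$. The states again lie in a deterministic cube $\X$. Lem.~\ref{lem:density} remains valid, because adding independent noise does not increase the supremum of a density. All statements below hold almost surely.

Put $\kappa=\E|w_t|_2^2$ and $\lambda_t=|f(x_t)-\hat f_t|_2^2$. For $g\in\hat\F$,
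\[
R_t-|f(x_t)+w_{t+1}-g(x_t)|_2^2=\lambda_t-|f(x_t)-g(x_t)|_2^2+2\langle w_{t+1},g(x_t)-\hat f_t\rangle .
\]
The last terms are bounded martingale differences, and so are the quantities $R_t-\lambda_t-\kappa$. The identity of the serving copy is $\G_t$-measurable. By the no-regret property and the martingale strong law,
\begin{equation}\label{eq:copy}
\sum\lambda_t\le\sum|f(x_t)-g(x_t)|_2^2+o(T),
\end{equation}
where both sums run over the rounds $t\le T$ served by a fixed copy $\A_k$. Apply Lem.~\ref{lem:density} and let $g$ approach $f$ in $L^2(\X)$ along a sequence. This shows that the left-hand side of \eqref{eq:copy} is $o(T)$ for each $k$.

Over the first $N$ probes, \eqref{eq:copy} holds with remainder $o(N)$. The probes are deterministic, lie more than $n$ steps apart and have $k_t=0$. So \eqref{eq:density} and the strong law along the probes show in the same way that the mean of $\lambda_t$ over the probes tends to zero. Hence $\hat\kappa_t\to\kappa$, and
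\begin{equation}\label{eq:excess}
\frac1t\sum_{r<t}R_r-\hat\kappa_t=\frac1t\sum_{r<t}\lambda_r+o(1).
\end{equation}

Fix $K$. If $k_t>K$, then one of the preceding $n$ amplitudes is below $2^{-K}$, and \eqref{eq:excess} gives $\sum_{r\le t}\lambda_r\le2^{-K}t+o(t)$. Considering the last such round up to time $T$, we see that the rounds with $k_t>K$ contribute at most $2^{-K}T+o(T)$ to $\sum_{t\le T}\lambda_t$. The probes and the copies $\A_0,\dots,\A_K$ contribute $o(T)$. As $K$ was arbitrary, $\frac1T\sum_{t\le T}\lambda_t\to0$.

By \eqref{eq:excess}, $\sigma_t\to0$ outside the $n$ rounds before each probe, and those rounds have density zero. Finally, $|e_{t+1}-w_{t+1}|\le\sqrt{\lambda_t}+\sigma_t$. The Cauchy--Schwarz inequality and Lem.~\ref{lem:cesaro} complete the proof. \qed

\end{document}
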